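# A Short Proof of the Regret Bound for Coded Caching with Adversarial Requests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nayak, Reddy and Karamchandani showed that a Follow-The-Perturbed-Leader policy for coded caching has regret $\mathcal O(\sqrt T)$ on every request sequence. We give a short, elementary proof of their theorem for the same policy and every value of its parameter. The proof charges the regret of each slot to the margins by which individual files are stored or left out. It needs no smoothed potential, no auxiliary leader and no estimate of how often the cache changes. It also improves the bound: the number of cache configurations, which can be exponential in the number of files, is replaced by the number of files. The same margins give bounds on the switching cost and on the regret under restricted switching.

## I. Introduction

Caches near the users relieve a content server at times of high demand. Maddah-Ali and Niesen [2], [3] showed that on a broadcast link they also allow one coded message to serve several users. When demand is unknown, the cache contents must be learned from past requests. For uncoded caches, Follow-The-Perturbed-Leader (FTPL) does this with regret $\mathcal O(\sqrt T)$ over $T$ slots [4], [5].

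Nayak, Reddy and Karamchandani [1] extended this guarantee to coded caching, where the rate is a non-linear function of the stored set. Their proof rewrites the rate to expose a linear part. Following [6], it then expands a smoothed potential to second order and bounds its Hessian. A separate theorem on the number of cache switches controls the non-linear remainder.

We know of no other proof of that theorem, but FTPL with non-linear losses has been studied in general. The closest work is that of Dudík et al. [8], who treat arbitrary bounded payoffs at a fixed noise scale and obtain regret polynomial in the dimension of the noise. They bound the probability that the leader changes, one noise coordinate at a time. Suggala and Netrapalli [9] treat Lipschitz losses with exponential noise. Charikar, Pabbaraju and Tewari [10] extend this to a growing noise scale by means of an auxiliary "ghost" leader. For Gaussian noise, Hazan [11, Lemma 14.3] proves stability with the help of a second, independent Gaussian vector. All of these follow the plan of Kalai and Vempala [7]: a be-the-leader lemma, and then a stability lemma comparing the minimizers of two different objectives.

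### Novelty and Contributions

Our proof needs no stability lemma. A rival configuration can save at most $K$ on the current slot, where $K$ is the number of users. But it already trails the leader by at least the *margin* of any file on which the two disagree. This gives the deterministic inequality (8), which telescopes. The only probabilistic estimate is that a single margin has a bounded density. It involves one slot at a time, so it is unaffected by the growth of the noise scale.

Both ingredients have precedents, although we prove everything we use. The margins and their density bound come from the isolation lemma of Mulmuley, Vazirani and Vazirani [12], in the continuous form of Beier and Vöcking [13]. Keeping the leader's advantage in the telescoping sum is the idea behind McMahan's Strong FTRL Lemma [14]. Devroye, Lugosi and Neu [15] used the leader's advantage to count switches of FTPL. Our contribution is to join these ingredients through (8), so that the regret is bounded directly.

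## II. Problem Formulation

We use the model of [1]. A server holds $N$ files of unit size and broadcasts to $K$ users. Each user has a cache of size $M$, where $0<M<N$. A *configuration* $\mathbf s\in\{0,1\}^N$ marks the stored files, and $|\mathbf s|$ is their number. The feasible set is
$$\mathcal S=\{\mathbf s\in\{0,1\}^N:|\mathbf s|>M\}.$$
Nothing below changes if $|\mathbf s|=M$ is also allowed. We write $\mathbf 1$ for the all-ones vector and $u_+$ for $\max\{u,0\}$. Slot $t$ has two phases.

1. **Placement phase.** The policy chooses $\mathbf s\in\mathcal S$. Each user independently caches a random fraction $p=M/|\mathbf s|$ of every stored file. Put $q=1-p$.
2. **Delivery phase.** Each user requests one file. Let $x_t(j)$ count the requests for file $j$, and let $y_t(j)=\min\{x_t(j),1\}$. Each requested unstored file is broadcast once. The other $n=\langle\mathbf x_t,\mathbf s\rangle$ users are served by the scheme of [3]. It sends one message to every set of $m\ge1$ of them, of length $p^{m-1}q^{n-m+1}$ in the limit of large files.

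As in [1], the cost of the slot is the total length in this limit. By the binomial theorem it equals
$$\ell_t(\mathbf s)=\langle\mathbf 1-\mathbf s,\mathbf y_t\rangle+\Big(\frac{|\mathbf s|}{M}-1\Big)(1-q^{n}).\tag{1}$$
The first term lies in $[0,K-n]$. The second is $q+q^2+\dots+q^n$, which lies in $[0,n]$. Hence
$$0\le\ell_t(\mathbf s)\le K.\tag{2}$$

Let $L_t=\ell_1+\dots+\ell_t$, with $L_0=0$. The requests are fixed in advance, and the adversarial regret of a randomized policy $(\mathbf s_t)$ is
$$R(T)=\max_{\mathbf x_1,\dots,\mathbf x_T}\Big(\mathbb E\sum_{t=1}^T\ell_t(\mathbf s_t)-\min_{\mathbf s\in\mathcal S}L_T(\mathbf s)\Big).$$
Its switching cost is $C(T)=\sum_{t=1}^{T-1}\mathbb P(\mathbf s_{t+1}\ne\mathbf s_t)$.

Both quantities vanish if $|\mathcal S|=1$, so we assume $|\mathcal S|\ge2$. Then $\mathcal S$ contains $\mathbf 1$ and all $N$ vectors with exactly one zero. In particular, each coordinate takes both values on $\mathcal S$, and
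$$N\le|\mathcal S|-1.\tag{3}$$

Section III recalls the policy and Section IV states the results. The proofs are in the Appendix.

## III. The Algorithm

Fix $\alpha>0$ and put $\eta_t=\alpha\sqrt t$. Algorithm 1 of [1] draws one vector $\gamma\sim\mathcal N(0,I_N)$ at the start. In slot $t$ it selects
$$\mathbf s_t\in\arg\min_{\mathbf s\in\mathcal S}\Big\langle\mathbf s-\frac MN\mathbf 1,\ \sum_{i<t}\big(f(\mathbf x_i,\mathbf s)-\mathbf y_i\big)+\eta_t\gamma\Big\rangle,\tag{4}$$
where $f(\mathbf x,\mathbf s)=\frac1M\big(1-q^{\langle\mathbf x,\mathbf s\rangle}\big)\mathbf 1$. Ties may be broken by any fixed order.

Since $\langle\mathbf s-\frac MN\mathbf 1,\mathbf 1\rangle=|\mathbf s|-M$, comparison with (1) shows that the objective in (4) equals $L_{t-1}(\mathbf s)+\eta_t\langle\mathbf s,\gamma\rangle$ up to a term that does not depend on $\mathbf s$. So $\mathbf s_t$ minimizes the *score*
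$$F_t(\mathbf s)=L_{t-1}(\mathbf s)+\eta_tP(\mathbf s),\qquad P(\mathbf s)=\langle\mathbf s,\gamma\rangle-\min_{\mathbf a\in\mathcal S}\langle\mathbf a,\gamma\rangle\ge0.\tag{5}$$
By the symmetry of $\gamma$, every fixed $\mathbf s$ satisfies
$$\mathbb E\,P(\mathbf s)=\mathcal G:=\mathbb E\max_{\mathbf a\in\mathcal S}\langle\mathbf a,\gamma\rangle\le\sum_{j=1}^N\mathbb E(\gamma_j)_+=\frac N{\sqrt{2\pi}}.\tag{6}$$

## IV. Main Results

### 1) Unrestricted Switching

Here rule (4) is applied in every slot. We write $R_{\rm UR}$ and $C_{\rm UR}$ for the resulting regret and switching cost.

**Theorem 1.** *For every $\alpha>0$ and $T\ge1$,*
$$R_{\rm UR}(T)\le\alpha\mathcal G\sqrt T+\frac{NK^2}{\sqrt{2\pi}\,\alpha}\sum_{t=1}^T\frac1{\sqrt t}.$$

**Remark 1.** The main theorem of [1] (Theorem 1 there) is the bound
$$R_{\rm UR}(T)\le c_1+c_2\sqrt T+\frac{K^2(2+3|\mathcal S|)}{2\sqrt{2\pi}\,\alpha}\sum_{t=1}^T\frac1{\sqrt t},$$
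whose proof gives $c_1>0$ and $c_2=\alpha\mathcal G$. By (3), Theorem 1 implies it for all parameters, with the same $c_2$ and with $c_1=0$. For $\alpha=\sqrt2K$, Theorem 1 and (6) give $R_{\rm UR}(T)\le2NK\sqrt{T/\pi}$.

The next two results are by-products and play no part in the proof of Theorem 1.

**Theorem 2.** *For every request sequence and every $t\ge1$,*
$$\mathbb P(\mathbf s_{t+1}\ne\mathbf s_t)\le\frac{3NK}{2\sqrt{2\pi}\,\alpha\sqrt{t+1}}.$$
*Hence $C_{\rm UR}(T)\le\frac{3NK}{2\sqrt{2\pi}\,\alpha}\sum_{t=1}^Tt^{-1/2}$.*

**Remark 2.** By (3), this implies [1, Theorem 2]. The argument in [1, Lemma 3] treats $\langle\mathbf s-\mathbf s_t,\gamma\rangle$ as Gaussian, although $\mathbf s_t$ depends on $\gamma$. That difficulty does not arise here, because each margin is indexed by a fixed file.

### 2) Restricted Switching

Now rule (4) is applied only in the slots of $\mathcal T=\{t_1<\dots<t_J=T\}$, and the configuration is held in between. Put $t_0=0$ and $l_k=t_k-t_{k-1}$.

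**Theorem 3.** *Suppose the initial configuration is the one that (4) selects on the empty history. Then the regret under restricted switching satisfies*
$$R^{\mathcal T}_{\rm R}(T)\le R_{\rm UR}(T)+\sum_{k=1}^J\frac{3NK^2\,l_k(l_k-1)}{4\sqrt{2\pi}\,\alpha\sqrt{t_{k-1}+1}}.$$

**Remark 3.** With this initialization, the bound of [1, Theorem 3] follows from (3). Any other start, such as the all-ones vector in the pseudocode of [1], adds at most $K(l_1-1)$ by (2).

## V. Conclusions and Future Work

The regret bound of [1] rests on two facts: a slot costs between $0$ and $K$, and each file has its own independent perturbation of bounded density. The proof therefore applies to the leader of (5) under any delivery scheme with rates in $[0,K]$, and to any positive non-decreasing sequence $(\eta_t)$. We have not determined the optimal dependence on $N$, $M$ and $K$ for the particular rate (1).

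## Appendix

### A. Proof of Theorem 1

Fix the requests, and let $\mathbf s^*$ minimize $L_T$. All minima are over configurations in $\mathcal S$. Define the *margin* of file $j$ and the *charge* of slot $t$ by
$$D_{t,j}=\min_{s(j)=1}F_t(\mathbf s)-\min_{s(j)=0}F_t(\mathbf s),\qquad\varepsilon_t=\sum_{j=1}^N\big(K-|D_{t,j}|\big)_+.$$
The term $\min_{\mathbf a}\langle\mathbf a,\gamma\rangle$ in (5) cancels in the difference, so $D_{t,j}$ is $\eta_t\gamma_j$ plus a function of the other coordinates of $\gamma$. Its density is therefore at most $1/(\sqrt{2\pi}\,\eta_t)$. Since $\int_{\mathbb R}(K-|u|)_+\,du=K^2$,
$$\mathbb E\,\varepsilon_t\le\frac{NK^2}{\sqrt{2\pi}\,\eta_t}.\tag{7}$$

Next, for every $\gamma$ and every $\mathbf s\in\mathcal S$,
$$F_t(\mathbf s_t)+\ell_t(\mathbf s_t)\le F_t(\mathbf s)+\ell_t(\mathbf s)+\varepsilon_t.\tag{8}$$
This is clear if $\mathbf s=\mathbf s_t$. Otherwise the two differ at some file $j$. Then $\mathbf s_t$ attains the smaller of the two minima defining $D_{t,j}$, and $\mathbf s$ is a candidate in the other. Hence $F_t(\mathbf s)-F_t(\mathbf s_t)\ge|D_{t,j}|\ge K-\varepsilon_t$, and (8) follows from (2).

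Finally, $F_t+\ell_t\le F_{t+1}$, because $P\ge0$ and $\eta_t\le\eta_{t+1}$. Sum (8) over $t$, taking $\mathbf s=\mathbf s_{t+1}$ for $t<T$ and $\mathbf s=\mathbf s^*$ for $t=T$. The scores telescope and $F_1\ge0$, so
$$\sum_{t=1}^T\ell_t(\mathbf s_t)\le L_T(\mathbf s^*)+\eta_TP(\mathbf s^*)+\sum_{t=1}^T\varepsilon_t.$$
Take expectations and apply (6) and (7). $\blacksquare$

### B. Proof of Theorem 2

This is the coordinatewise argument of [8], adapted to a growing noise scale. Fix a file $j$ and condition on $(\gamma_i)_{i\ne j}$. Then $D_{t,j}=\eta_t(\gamma_j-\theta_t)$, where $\theta_t=m_{t,0}-m_{t,1}$ and
$$m_{t,b}=\min_{s(j)=b}\Big[\frac{L_{t-1}(\mathbf s)}{\eta_t}+\sum_{i\ne j}s(i)\gamma_i\Big].$$
File $j$ is stored in slot $t$ if $\gamma_j<\theta_t$, and unstored if $\gamma_j>\theta_t$.

From slot $t$ to slot $t+1$, the bracket changes by
$$\frac1{\eta_{t+1}}\Big(\ell_t(\mathbf s)-\big(\sqrt{1+1/t}-1\big)L_{t-1}(\mathbf s)\Big)\in\Big[-\frac K{2\eta_{t+1}},\ \frac K{\eta_{t+1}}\Big].$$
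Here we used (2), $0\le L_{t-1}\le tK$ and $\sqrt{1+1/t}-1\le1/(2t)$. Each of the two minima thus changes by an amount in the same interval, so $|\theta_{t+1}-\theta_t|\le3K/(2\eta_{t+1})$.

The status of file $j$ can change only if $\gamma_j$ lies in the closed interval between $\theta_t$ and $\theta_{t+1}$. This has probability at most $3K/(2\sqrt{2\pi}\,\eta_{t+1})$. Summing over $j$ gives the first claim, and summing over $t$ gives the second. $\blacksquare$

### C. Proof of Theorem 3

Run both versions with the same $\gamma$. Let $(\mathbf s_t)$ be the unrestricted run, and put $\mathbf s_0=\mathbf s_1$. In slot $t=t_{k-1}+d\ge1$, with $0\le d<l_k$, the restricted run uses $\mathbf s_{t_{k-1}}$. By Theorem 2 and a union bound, this differs from $\mathbf s_t$ with probability at most
$$\frac{3NKd}{2\sqrt{2\pi}\,\alpha\sqrt{t_{k-1}+1}}.$$
The two runs agree in slot $T$, and by (2) each disagreement costs at most $K$. Summing over $d$ and $k$, with $\sum_{d<l_k}d=l_k(l_k-1)/2$, proves the theorem. $\blacksquare$
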